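# FAILURE AND REPAIR OF A PRIMAL-DUAL ERROR ESTIMATOR FOR TOTAL VARIATION MINIMIZATION ON UNIFORM TRIANGULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bartels' primal-dual gap estimator for total variation denoising on uniform triangulations of a square. For one step function it stays bounded away from zero, and for some Hölder continuous data it is unbounded, whichever discrete dual solution is used. Two explicit filters turn the output of the dual solver into a guaranteed error bound of order $h^{4/9}$ for all bounded data of bounded variation. This is the exact order of the $L^2$ error of the solver's primal variable, so that the new bound is efficient, whenever the exact solution has a jump of positive length that avoids six mesh directions.

## 1. Introduction

Total variation denoising [ROF92] assigns to an image $g\in L^2(\Omega)$ and a parameter $\alpha>0$ the minimizer $u$ of
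$$E(v)=|Dv|(\Omega)+\frac{\alpha}{2}\|v-g\|^2 .$$
The predual problem [HK04] minimizes
$$D(q)=\frac1{2\alpha}\|\operatorname{div}q+\alpha g\|^2-\frac\alpha2\|g\|^2$$
among vector fields with $|q|\le1$ and vanishing normal trace. Bartels [Bar15] based an adaptive method on the guaranteed bound
$$\frac\alpha2\|u-v\|^2\le\eta^2(v,q)=E(v)+D(q).\tag{1.1}$$
He takes for $v$ the continuous, piecewise affine minimizer of $E$, and for $q$ a continuous, piecewise affine minimizer $p_h$ of
$$D_h(q_h)=\frac1{2\alpha}\|P_h(\operatorname{div}q_h+\alpha g)\|^2-\frac\alpha2\|P_hg\|^2$$
under the same constraints. The $L^2$ projection $P_h$ onto continuous, piecewise affine functions is included to make the problem accessible to a primal-dual iteration. That iteration also returns the minimizer $u_h$ of a functional $E_h$ in which the gradient is replaced by its nodal averages. This function oscillates near edges and is set aside in [Bar15].

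The functionals $D_h$ are shown in [Bar15] to $\Gamma$-converge to $D$ in the strong topology of $H(\operatorname{div};\Omega)$. However, $D_h$ controls only $P_h\operatorname{div}q_h$, while the estimator contains the full divergence. We therefore ask whether the estimator tends to zero at all, and how much accuracy the pair $(u_h,p_h)$ really contains. We answer both questions in the setting of the uniformly refined experiments of [Bar15], where $\Omega=(-1,1)^2$ is divided into squares of side $h$ that are halved along the direction $(1,1)$.

The estimator need not tend to zero. For $g=(2\alpha)^{-1}\operatorname{sign}(x_1+x_2)$ we have $u=0$, so the piecewise affine minimizer of $E$ is exact. Nevertheless $\eta(v,p_h)\ge c>0$ for all small $h$, all $v$, and every minimizer $p_h$. For suitable Hölder continuous data the estimator is even unbounded under uniform refinement (Theorem 3.1).

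The pair $(u_h,p_h)$ is nonetheless very accurate. Two filters of width $h^{8/9}$ produce from it a computable number $\widehat\eta$ with
$$\|u-u_h\|\le\widehat\eta\le c\,h^{4/9}\qquad\text{for every }g\in BV(\Omega)\cap L^\infty(\Omega),\tag{1.2}$$
and no second minimization problem has to be solved (Theorem 4.1). Suppose in addition that the jump set of $u$ has a part of positive length whose tangent is parallel neither to a side nor to a median of the triangles. Then
$$\|u-u_h\|\ge c'h^{4/9}\tag{1.3}$$
for all small $h$ (Theorem 5.1). Thus $4/9$ is the exact rate for each such image, and $\widehat\eta$ is equivalent to the error, with a constant that depends on the data. The exponent comes from the fact that the averaged gradient, although only second order accurate, reproduces the *direction* of the gradient to fourth order. Smearing an edge over a width $\varepsilon$ then costs the energy $\varepsilon+(h/\varepsilon)^8$.

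For the isotropic total variation and general $g\in BV(\Omega)\cap L^\infty(\Omega)$, the best published $L^2$ rate known to us is $h^{1/4}$, cf. [WL11, Bar15, CP20, BK22]. The rate $h^{1/2}$ is known for an anisotropic total variation [BNS15], and for Crouzeix-Raviart and Raviart-Thomas discretizations if a Lipschitz continuous dual solution exists [CP20, CC23]. That assumption can fail [BTW22], and [BK22] obtains rates under weaker regularity assumptions on the dual solution. Estimate (1.2) needs no such assumption. The closest precedent for (1.3) is due to Caillaud and Chambolle [CC23], who found the energy rate $h^{2/3}$ for forward differences and a straight diagonal edge. Our lower bound concerns the $L^2$ error and requires no smoothness of the jump set. Later work on gap estimators [BM20, BK23] moved to other dual spaces, in [BM20] because of the observed oscillations. We are not aware of an earlier proof of nonconvergence.

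Several of our tools have known origins. The three-color functions in Section 3 are the spurious pressure modes of the $P1$-$P1$ Stokes element [EG04]. Comparing discrete and continuous energies through mollification follows [WL11], see also [LLW09] for central differences. Stencils whose leading error is a scalar operator applied to the gradient appear in [Kum04], and postprocessing finite element solutions by convolution goes back to [BS77]. The limit that detects jumps in Section 5 is of the kind studied in [Pol18].

Section 2 collects duality relations and describes the averaged gradient. Section 3 contains the counterexamples. The filters and (1.2) are the subject of Section 4, and (1.3) is proved in Section 5. Locally refined triangulations and quadrature errors are not treated.

## 2. Preliminaries

**2.1. Notation.** Let $\Omega=(-1,1)^2$ and $\Omega_r=(-1+r,1-r)^2$. The inner product and the norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. For $h=1/n$ with an integer $n\ge30$, the triangulation $\mathcal T_h$ consists of the squares of the grid $h\mathbb Z^2$ in $\Omega$, halved along $(1,1)$. Its set of nodes is $\mathcal N_h$. The space $\mathcal S^1(\mathcal T_h)$ of continuous, piecewise affine functions has the nodal basis $(\varphi_z)$ and the nodal interpolation operator $\mathcal I_h$, and we set $\beta_z=\int_\Omega\varphi_z\,\mathrm dx$.

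A field $q$ is *admissible* if $\operatorname{div}q\in L^2(\Omega)$, its normal trace vanishes, and $|q|\le1$. Let $\Pi_z$ be the identity for interior nodes, zero for corners, and the projection onto the tangent of $\partial\Omega$ for the other boundary nodes. Then $q_h\in\mathcal S^1(\mathcal T_h)^2$ is admissible if and only if $q_h(z)=\Pi_zq_h(z)$ and $|q_h(z)|\le1$ for all $z\in\mathcal N_h$. Generic constants $c$ are independent of $h$.

**2.2. Duality.** For $v\in BV(\Omega)$ and admissible $q$, expanding the square gives
$$E(v)+D(q)=\big[|Dv|(\Omega)+(v,\operatorname{div}q)\big]+\frac1{2\alpha}\|\operatorname{div}q-\alpha(v-g)\|^2,\tag{2.1}$$
and the bracket is nonnegative. We use the following standard facts, cf. [HK04] and [BK22, Section 2.5]. There is an admissible $p$ with $E(u)+D(p)=0$, that is,
$$f:=\operatorname{div}p=\alpha(u-g),\qquad|Du|(\Omega)=-(u,f).\tag{2.2}$$
Moreover, $\|u\|_{L^\infty}\le\|g\|_{L^\infty}$ and $\frac\alpha2\|u-v\|^2\le E(v)-E(u)$.

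For $v_h\in\mathcal S^1(\mathcal T_h)$ let
$$TV_h(v_h)=\sum_{z\in\mathcal N_h}\Big|\Pi_z\int_\Omega\varphi_z\nabla v_h\,\mathrm dx\Big|,\qquad E_h(v_h)=TV_h(v_h)+\frac\alpha2\|v_h-P_hg\|^2.$$
This is the functional of [Bar15, Lemma 4.1]. The number $TV_h(v_h)$ is the maximum of $-(v_h,\operatorname{div}q_h)$ over admissible $q_h\in\mathcal S^1(\mathcal T_h)^2$. For such $q_h$,
$$E_h(v_h)+D_h(q_h)=\big[TV_h(v_h)+(v_h,\operatorname{div}q_h)\big]+\frac1{2\alpha}\|P_h\operatorname{div}q_h-\alpha(v_h-P_hg)\|^2.\tag{2.3}$$
Throughout, $u_h$ is the minimizer of $E_h$ and $p_h$ is any admissible minimizer of $D_h$ in $\mathcal S^1(\mathcal T_h)^2$. By finite dimensional duality [Bar15, Lemmas 4.1 and 4.2],
$$E_h(u_h)+D_h(p_h)=0,\qquad P_h\operatorname{div}p_h=\alpha(u_h-P_hg).\tag{2.4}$$
Strong convexity gives
$$\frac\alpha2\|u_h-v_h\|^2\le E_h(v_h)-E_h(u_h).\tag{2.5}$$

**2.3. Local averages.** We call $Aw(x)=\int_\Omega a(x,y)w(y)\,\mathrm dy$ an *average of scale $r$* if, with $M$ independent of $h$,
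$$|a|\le Mr^{-2},\qquad a(x,y)=0\ \text{ for }|x-y|>Mr,\qquad\int_\Omega a(x,y)\,\mathrm dy=1\ \text{ for }x\in\Omega_{Mr}.$$
Such operators are uniformly bounded on $L^2(\Omega)$ and $L^\infty(\Omega)$. For $w\in BV(\Omega)\cap L^\infty(\Omega)$ we have
$$\|Aw-w\|_{L^1(\Omega)}+\|Aw-w\|^2\le cr,\tag{2.6}$$
where $c$ depends on $M$, $\|w\|_{L^\infty}$, and $|Dw|(\Omega)$. Indeed, $\Omega\setminus\Omega_{Mr}$ has measure $O(r)$, and $\int_{\Omega_{Mr}}|w(x+y)-w(x)|\,\mathrm dx\le|y|\,|Dw|(\Omega)$ for $|y|\le Mr$. The choice $Aw=\sum_z\beta_z^{-1}(w,\varphi_z)\varphi_z$ shows that
$$\|g-P_hg\|^2\le ch\qquad\text{if }g\in BV(\Omega)\cap L^\infty(\Omega).\tag{2.7}$$

**2.4. The averaged gradient.** Every $T\in\mathcal T_h$ has one side $S_j(T)$ parallel to $e_j$, and $\partial_jv_h|_T$ is the difference quotient along that side. Summing over the six triangles at an interior node gives $\int_\Omega\varphi_z\nabla v_h\,\mathrm dx=h^2\nabla^hv_h(z)$. Here $\nabla^h=(\partial_1^h,\partial_2^h)$ with
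$$\begin{aligned}6h\,\partial_1^hv(x)={}&2v(x+he_1)-2v(x-he_1)+v(x+he_1+he_2)\\&-v(x+he_2)+v(x-he_2)-v(x-he_1-he_2),\end{aligned}\tag{2.8}$$
and $\partial_2^h$ is obtained by exchanging $e_1$ and $e_2$. We use these skew-adjoint difference operators at all points $x$. Grid translates of $v_h$ are piecewise affine, so $\nabla^hv_h=\sum_z\nabla^hv_h(z)\varphi_z$ in $\Omega_h$, with a sum over interior nodes. Hence
$$\int_{\Omega_h}|\nabla^hv_h|\,\mathrm dx\le\sum_{z\in\mathcal N_h\cap\Omega}h^2|\nabla^hv_h(z)|\le TV_h(v_h).\tag{2.9}$$

We can write $\partial_j^hv=\mu_j*\partial_jv$ with even probability measures $\mu_j$. The measure $\mu_1$ distributes the masses $2/3$, $1/6$, $1/6$ uniformly on the segments $[-h,h]\times\{0\}$, $[0,h]\times\{h\}$, $[-h,0]\times\{-h\}$. The measure $\mu_2$ is its image under the exchange of coordinates.

**Lemma 2.1.** *The measures $\mu_1$ and $\mu_2$ have the same moments up to order three, and*
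$$\frac1{24}\int(\xi\cdot x)^4\,\mathrm d(\mu_1-\mu_2)(x)=h^4Q(\xi),\qquad Q(\xi)=-\frac1{360}(\xi_1^2-\xi_2^2)(2\xi_1+\xi_2)(\xi_1+2\xi_2).$$

*Proof.* Moments of odd order vanish. The integrals of $x_1^2,\ x_1x_2,\ x_2^2$ with respect to $\mu_1$ are $h^2$ times $\frac13,\frac16,\frac13$. Those of $x_1^4,\ x_1^3x_2,\ x_1^2x_2^2,\ x_1x_2^3,\ x_2^4$ are $h^4$ times $\frac15,\frac1{12},\frac19,\frac16,\frac13$. For $\mu_2$ both lists are reversed. Hence $24Q(\xi)=-\frac2{15}(\xi_1^4-\xi_2^4)-\frac13\xi_1\xi_2(\xi_1^2-\xi_2^2)$, which factors as stated. $\square$

## 3. Failure of the estimator

The divergence of $p_h$ is elementwise constant. We test the equation in (2.4) with functions whose elementwise means almost vanish. If the data resonate with such a function, the equation forces $\operatorname{div}p_h$ to oscillate.

**3.1. Three-color test functions.** Let $\omega=e^{2\pi\mathrm i/3}$ and $\zeta(x)=\exp\big(2\pi\mathrm i(x_1+x_2)/(3h)\big)$. For a real function $F\in C_c^\infty(\Omega)$ we set
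$$b=\partial_1F,\qquad w_h=\mathcal I_h[\zeta b],$$
and denote by $\overline w_h$ the elementwise mean of $w_h$. The product $(\cdot,\cdot)$ is extended bilinearly to complex functions.

**Lemma 3.1.** *For small $h$ the following hold, with constants that depend only on $F$.*

*(i) We have $\|\overline w_h\|\le c_Fh$, and $h^{-1}\overline w_h\rightharpoonup0$ in $L^2(\Omega)$.*

*(ii) We have $|(v_h,w_h)|\le\frac12\|F\|_{L^\infty}TV_h(v_h)+c_Fh\|v_h\|$ for all $v_h\in\mathcal S^1(\mathcal T_h)$.*

*(iii) We have $\big(\operatorname{sign}(x_1+x_2),w_h\big)=\frac{\mathrm i\sqrt3}{6}\,h\int_{-1}^1b(-t,t)\,\mathrm dt+O(h^2)$.*

*Proof.* (i) On the triangle with vertices $z$, $z+he_j$, $z+he_1+he_2$, the identity $1+\omega+\omega^2=0$ gives
$$\overline w_h=\frac h3\zeta(z)\big(\omega e_j+\omega^2(e_1+e_2)\big)\cdot\nabla b(z)+O(h^2).$$
This proves the bound. It also shows that $\overline w_h+\overline w_h(\cdot+he_1)+\overline w_h(\cdot+2he_1)=O(h^2)$, so every weak accumulation point of $h^{-1}\overline w_h$ is zero.

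(ii) At interior nodes the mass matrix has the diagonal entry $h^2/2$ and six off-diagonal entries $h^2/12$. With $\omega+\overline\omega=-1$ and a Taylor expansion in (2.8) we obtain
$$(w_h,\varphi_z)=\frac{h^2}4\zeta(z)b(z)+O(h^3),\qquad\partial_1^h(\zeta F)(z)=-\frac12\zeta(z)b(z)+O(h).$$
All terms vanish near $\partial\Omega$. Summation by parts yields
$$(v_h,w_h)=\frac12\sum_{z\in\mathcal N_h\cap\Omega}h^2\zeta(z)F(z)\,\partial_1^hv_h(z)+O(h\|v_h\|),$$
and (2.9) implies the claim.

(iii) For an interior node with $z_1+z_2=kh$ we have $(\operatorname{sign}(x_1+x_2),\varphi_z)=h^2G_k$. Since $\int_{\{x_1+x_2>h\}}\varphi_0\,\mathrm dx=h^2/12$, the odd sequence $(G_k)$ satisfies $G_1=5/6$ and $G_k=1$ for $k\ge2$. The product in (iii) thus equals $h\sum_k\omega^kc_k$, where
$$c_k=G_k\Phi(kh),\qquad\Phi(s)=h\sum_{l\in\mathbb Z}b(s-lh,lh).$$
The function $\Phi$ is supported in $[-2,2]$ and bounded in $C^2$ uniformly in $h$. The second differences $c_{k+1}-2c_k+c_{k-1}$ are $O(h^2)$ for $|k|\ge3$. For $k=0,\pm1,\pm2$ they equal $0$, $\mp\frac23\Phi(0)$, $\mp\frac16\Phi(0)$ up to $O(h)$. Therefore
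$$-3\sum_k\omega^kc_k=\sum_k\omega^k(c_{k+1}-2c_k+c_{k-1})=-\frac{\mathrm i\sqrt3}2\Phi(0)+O(h).$$
Finally, $\Phi(0)=\int_{-1}^1b(-t,t)\,\mathrm dt+O(h)$. $\square$

**3.2. Stagnation and divergence.** We consider data that are removed completely by the denoising.

**Lemma 3.2.** *Let $p:\overline\Omega\to\mathbb R^2$ be Lipschitz continuous with $p=0$ on $\partial\Omega$ and $|p|\le3/4$. Set $g=-\alpha^{-1}\operatorname{div}p$ and $d_h=\|\operatorname{div}(p-\mathcal I_hp)\|$. Then $u=0$, and*
$$\eta^2(v,p_h)\ge\frac1{2\alpha}\|\operatorname{div}(p_h-p)\|^2\tag{3.1}$$
*for all $v\in BV(\Omega)$. Moreover, uniformly in the choice of $p_h$,*
$$|(\operatorname{div}p,w_h)|\le c_Fh\|\operatorname{div}(p_h-p)\|+\|F\|_{L^\infty}d_h^2+c_Fhd_h+o(h).\tag{3.2}$$

*Proof.* By (2.1) we have $E(0)+D(p)=0$, so $u=0$. Estimate (3.1) follows from $E(v)\ge E(0)$ and (2.1).

Since $|\mathcal I_hp|\le3/4$, identity (2.3) gives $\frac14TV_h(u_h)\le E_h(u_h)+D_h(\mathcal I_hp)$. We add (2.5) with $v_h=0$ and use (2.3) again to find
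$$\frac14TV_h(u_h)+\frac\alpha2\|u_h\|^2\le E_h(0)+D_h(\mathcal I_hp)\le\frac{d_h^2}{2\alpha}.$$
Lemma 3.1(ii) now yields $\alpha|(u_h,w_h)|\le\|F\|_{L^\infty}d_h^2+c_Fhd_h$. Testing (2.4) with $w_h$ and noting that $\operatorname{div}p_h$ is elementwise constant, we obtain
$$(\operatorname{div}p,w_h)=(\operatorname{div}(p_h-p),\overline w_h)+(\operatorname{div}p,\overline w_h)-\alpha(u_h,w_h).$$
Lemma 3.1(i) bounds the first two terms on the right as asserted. $\square$

**Theorem 3.1.** *(i) Let $g=(2\alpha)^{-1}\operatorname{sign}(x_1+x_2)$. Then $u=0$, and there are absolute constants $c_*,h_*>0$ such that*
$$\eta^2(v,p_h)\ge c_*/\alpha$$
*for all $h\le h_*$, all $v\in BV(\Omega)$, and all minimizers $p_h$ of $D_h$.*

*(ii) For every $s\in(0,1)$ there is $g\in C^{0,s}(\overline\Omega)$ with $u=0$ such that the infimum of $\eta(v,p_h)$ over all $v$ and all minimizers $p_h$ is unbounded along $h=2^{-k}$.*

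*Proof.* (i) The field $p(x)=\frac12\big(1-\max\{|x_1|,|x_2|\}\big)(1,1)$ satisfies the conditions of Lemma 3.2, and $\operatorname{div}p=-\alpha g$. It is affine on all but $O(h^{-1})$ triangles, so $d_h^2\le c_0h$ with an absolute constant $c_0$.

Choose $F_1,F_2\in C_c^\infty(-\frac12,\frac12)$ with $F_1'(0)=1$ and $\int F_2=1$. For $0<\sigma<1$ let
$$F(x)=\sigma F_1\big((x_1+x_2)/\sigma\big)F_2(x_2).$$
Then $\int b(-t,t)\,\mathrm dt=1$ for every $\sigma$, and we fix $\sigma$ so small that $c_0\|F\|_{L^\infty}\le\sqrt3/24$. Dividing (3.2) by $h$ and using Lemma 3.1(iii) gives
$$\frac{\sqrt3}{12}\le c_F\|\operatorname{div}(p_h-p)\|+\frac{\sqrt3}{24}+o(1).$$
The assertion follows from (3.1).

(ii) Fix $F\ne0$ and $s<s'<\min\{1,2s\}$. On the Banach space $\mathcal X$ of fields $p\in C^{1,s}(\overline\Omega;\mathbb R^2)$ that vanish on $\partial\Omega$ we consider the bounded linear maps
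$$L_hp=h^{-s'}(\operatorname{div}p,w_h).$$
The real and imaginary parts of $y_h=h^{1+s}\,\overline\zeta\,b\,e_1$ are bounded in $\mathcal X$, and
$$h^{-s}(\operatorname{div}y_h,w_h)\to-\frac{2\pi\mathrm i}3\gamma_0\|b\|^2,\qquad\gamma_0=h^{-2}\int\varphi_0\overline\zeta\,\mathrm dx=\Big(\frac{\sin(\pi/3)}{\pi/3}\Big)^2\frac{\sin(2\pi/3)}{2\pi/3}\ne0.$$
The value of $\gamma_0$ results from the fact that $h^{-2}\varphi_0$ is the convolution of the uniform distributions on the centered segments with direction vectors $he_1$, $he_2$, $h(e_1+e_2)$. Hence $\|L_h\|\ge ch^{s-s'}\to\infty$.

By the uniform boundedness principle there is $p\in\mathcal X$ with $|L_hp|\to\infty$ along a subsequence of $h=2^{-k}$. We scale $p$ so that $|p|\le3/4$ and set $g=-\alpha^{-1}\operatorname{div}p$. Since $d_h\le ch^s$, estimate (3.2) gives
$$|L_hp|\le c_Fh^{1-s'}\|\operatorname{div}(p_h-p)\|+o(1).$$
The assertion again follows from (3.1). $\square$

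**Remarks 3.1.** *(i) The failure is caused by the projection in $D_h$. In both examples the field $\mathcal I_hp$ belongs to the same finite element space and satisfies $\eta^2(0,\mathcal I_hp)=d_h^2/(2\alpha)\to0$.*

*(ii) The theorem contradicts neither the reliability nor the $\Gamma$-convergence proved in [Bar15]. It shows that the compactness needed to pass from $\Gamma$-convergence to convergence of minimizers can fail for every choice of minimizers.*

## 4. Filtered error control

From now on $g\in BV(\Omega)\cap L^\infty(\Omega)$, so that $u$ and $f$ belong to the same space. We fix a radial function $0\le\psi\in C_c^\infty(B_1(0))$ such that $\rho=\psi^8$ has integral one, and we write $\rho_r=r^{-2}\rho(\cdot/r)$. Constants may depend on $\psi$, $\alpha$, $\|g\|_{L^\infty}$, and $|Dg|(\Omega)$. We set
$$\varepsilon=h^{8/9},\qquad\tau=h/\varepsilon,\qquad\lambda=1-10\varepsilon,$$
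and note that $\tau^8=\varepsilon$, $h\le\varepsilon$, and $\lambda\ge1/2$.

**4.1. Componentwise convolution.** If the two components of a vector field are convolved with kernels that differ by $O(\tau^4)$, the norm of the field increases only by $O(\tau^8)$. This is a consequence of the following pointwise estimate.

**Lemma 4.1.** *Let $\sigma_1,\sigma_2$ be signed measures supported in $\overline{B_{Mh}(0)}$ with $\sigma_j(\mathbb R^2)=1$ and $|\sigma_j|(\mathbb R^2)\le M$. Let $k_j=\sigma_j*\rho_\varepsilon$ and let $a\in\mathbb R^2$ be a unit vector. Then, with $c=c(M,\psi)$,*
$$\max\{|k_1a_1|,|k_2a_2|\}\le k_1a_1^2+k_2a_2^2+c\varepsilon^{-1}.\tag{4.1}$$
*If $\sigma_1$ and $\sigma_2$ have the same moments up to order three, then also*
$$|(k_1a_1,k_2a_2)|\le k_1a_1^2+k_2a_2^2+c\varepsilon^{-1},\tag{4.2}$$
*and the map $y\mapsto(k_1*y_1,k_2*y_2)$ has norm at most $1+c\varepsilon$ on $L^1(\mathbb R^2;\mathbb R^2)$ and on $L^\infty(\mathbb R^2;\mathbb R^2)$.*

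*Proof.* Fix $x$ and let $s=\psi(x/\varepsilon)$, so that $\rho_\varepsilon(x)=\varepsilon^{-2}s^8$. On $B_{Mh}(x)$ we have $|\nabla^l\rho_\varepsilon|\le c\varepsilon^{-2-l}(s+\tau)^{8-l}$ for $l\le4$. In particular,
$$|k_j(x)-\rho_\varepsilon(x)|\le c\varepsilon^{-2}\tau(s+\tau)^7.$$
Choose $L\ge1$ such that the right-hand side is at most $\rho_\varepsilon(x)/3$ whenever $s\ge L\tau$. If $s<L\tau$, then $|k_j(x)|\le c\varepsilon^{-2}\tau^8=c\varepsilon^{-1}$, and both inequalities hold.

Let $s\ge L\tau$. Then $0<k_1\le2k_2$ at $x$, and
$$k_1|a_1|\le\tfrac12k_1(1+a_1^2)=k_1a_1^2+\tfrac12k_1a_2^2\le k_1a_1^2+k_2a_2^2.$$
By symmetry this proves (4.1). Under the moment condition, a Taylor expansion gives $|k_1-k_2|\le c\varepsilon^{-2}\tau^4s^4$. With $k=k_1a_1^2+k_2a_2^2\ge\frac23\varepsilon^{-2}s^8$ we obtain
$$|(k_1a_1,k_2a_2)|=\big(k^2+a_1^2a_2^2(k_1-k_2)^2\big)^{1/2}\le k+\frac{(k_1-k_2)^2}{8k}\le k+c\varepsilon^{-2}\tau^8,$$
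which is (4.2).

The kernels have integral one and supports of measure $O(\varepsilon^2)$. Integrating (4.2) gives $\int|(k_1a_1,k_2a_2)|\,\mathrm dx\le1+c\varepsilon$ for every unit vector $a$. This implies both bounds for the operator norm. $\square$

**4.2. The primal filter.** For $v\in L^2(\Omega)$ let $Sv(x)=(\rho_\varepsilon*v)(\lambda x)$, $x\in\Omega$. This is an average of scale $\varepsilon$, and $\|Sv\|\le\lambda^{-1}\|v\|$. For $v_h\in\mathcal S^1(\mathcal T_h)$ we define
$$\widehat v_h=\max\big\{-\|g\|_{L^\infty},\ \min\{\|g\|_{L^\infty},Sv_h\}\big\}.$$

To express $\nabla Sv_h$ through $\nabla^hv_h$ we invert $\mu_j$ approximately. With the Dirac measure $\delta_0$ let
$$m_j=\sum_{l=0}^7(\delta_0-\mu_j)^{*l}*\rho_\varepsilon,\qquad r_j=(\delta_0-\mu_j)^{*8}*\partial_j\rho_\varepsilon.$$
These functions are supported in $[-8\varepsilon,8\varepsilon]^2$ and $[-9\varepsilon,9\varepsilon]^2$, respectively. The moments of a convolution up to order three are determined by those of its factors. By Lemma 2.1, all assertions of Lemma 4.1 therefore apply to the pairs $(m_1,m_2)$ and $(m_2,m_1)$.

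Since $\mu_j$ is an even probability measure, $\|(\delta_0-\mu_j)*w\|_{L^1}\le ch^2\|\nabla^2w\|_{L^1}$ for smooth $w$. Summing the geometric series and applying this bound eight times gives
$$\partial_j\rho_\varepsilon=\partial_j^hm_j+r_j,\qquad\|r_j\|_{L^1}\le ch^{16}\varepsilon^{-17}=c\varepsilon.\tag{4.3}$$

**Lemma 4.2.** *For every $v_h\in\mathcal S^1(\mathcal T_h)$ we have $E(\widehat v_h)\le(1+c\varepsilon)E_h(v_h)+c\varepsilon$.*

*Proof.* In $\lambda\Omega$ we have $\partial_j\rho_\varepsilon*v_h=m_j*\partial_j^hv_h+r_j*v_h$, and only values of $\partial_j^hv_h$ in $\Omega_h$ enter. Lemma 4.1, (2.9), and (4.3) yield
$$\int_\Omega|\nabla\widehat v_h|\,\mathrm dx\le\lambda^{-1}\int_{\lambda\Omega}|\nabla\rho_\varepsilon*v_h|\,\mathrm dx\le(1+c\varepsilon)TV_h(v_h)+c\varepsilon\|v_h\|.$$
Since $|Sg|\le\|g\|_{L^\infty}$, truncation does not increase the distance to $Sg$. Hence, by (2.6),
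$$\|\widehat v_h-g\|^2\le\|\widehat v_h-Sg\|^2+4\|g\|_{L^\infty}\|Sg-g\|_{L^1}\le\lambda^{-2}\|v_h-g\|^2+c\varepsilon.$$
We conclude with $\|v_h-g\|^2=\|v_h-P_hg\|^2+\|g-P_hg\|^2$, estimate (2.7), and $\|v_h\|\le c(1+E_h(v_h))$. $\square$

**4.3. The dual filter.** Let $\Gamma$ be the group generated by the reflections at the four sides of $\Omega$. The linear part of $\gamma\in\Gamma$ is $\operatorname{diag}(s_1(\gamma),s_2(\gamma))$ with $s_j(\gamma)=\pm1$. We extend $v\in L^1(\Omega)$ to $\mathbb R^2$ by $v^\Gamma(\gamma x)=v(x)$ and define
$$\kappa=\rho_\varepsilon*h^{-2}\mathbf 1_{(-h/2,h/2)^2},\qquad Rv=\mathcal I_h[\kappa*v^\Gamma].$$
The kernel $\kappa$ is even in each variable, and $h^2\sum_{z\in h\mathbb Z^2}\kappa(z-y)=1$ for all $y$. The integral kernel of $R$ is $\sum_{z,\gamma}\varphi_z(x)\kappa(z-\gamma y)$. It follows that $R$ and its $L^2$ adjoint $R^*$ are averages of scale $\varepsilon$.

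For $z\in\mathcal N_h$ and $j=1,2$ let
$$k_{z,j}(y)=\frac h6\sum_{T\in\mathcal T_h,\ z\in T}\int_{S_j(T)}\kappa(x-y)\,\mathrm ds(x).$$
The description of $\partial_jv_h|_T$ in Section 2.4 shows that
$$\int_\Omega\varphi_z\,\partial_jRv\,\mathrm dx=\sum_{\gamma\in\Gamma}s_j(\gamma)\int_\Omega k_{z,j}(\gamma y)\,\partial_jv(y)\,\mathrm dy\tag{4.4}$$
for $v\in W^{1,1}(\Omega)$. For admissible $q_h\in\mathcal S^1(\mathcal T_h)^2$ we define
$$(\mathcal Kq_h)_j(y)=\sum_{\gamma\in\Gamma}\sum_{z\in\mathcal N_h}s_j(\gamma)\,k_{z,j}(\gamma y)\,q_{h,j}(z),\qquad\widehat q_h=\frac{\mathcal Kq_h}{\max\{1,\|\mathcal Kq_h\|_{L^\infty}\}}.$$

**Lemma 4.3.** *For $v\in BV(\Omega)$ we have $TV_h(Rv)\le(1+c\varepsilon)|Dv|(\Omega)$. For admissible $q_h\in\mathcal S^1(\mathcal T_h)^2$ the field $\widehat q_h$ is admissible, and*
$$\operatorname{div}\widehat q_h=\theta R^*P_h\operatorname{div}q_h\qquad\text{with a number }\theta>0,\quad1-c\varepsilon\le\theta\le1.$$

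*Proof.* In $\sum_zk_{z,j}$ every square of the grid in $\Omega$ contributes the integrals over its two sides parallel to $e_j$, each with the weight $h/2$. We have $\kappa(x-\gamma y)=\kappa(\gamma^{-1}x-y)$, and the images of these squares under $\Gamma$ tile the plane. Therefore
$$\sum_{\gamma,z}k_{z,j}(\gamma y)=\int_0^1h^2\sum_{z\in h\mathbb Z^2}\kappa(z+the_j-y)\,\mathrm dt=1.$$

Next, $k_{z,j}(z+\cdot)=\beta_z\,\sigma_{z,j}*\rho_\varepsilon$ with probability measures $\sigma_{z,j}$ supported in $B_{3h}(0)$. For interior nodes $\sigma_{z,j}=\mu_j*h^{-2}\mathbf 1_{(-h/2,h/2)^2}$, so (4.2) applies. For boundary nodes $\Pi_z$ retains at most one component, so (4.1) suffices. For fixed $y\in\Omega$ at most $c\varepsilon^2h^{-2}$ pairs $(\gamma,z)$ give nonzero terms, and $\beta_z\le h^2$. Thus, for every unit vector $a$,
$$\sum_{\gamma,z}\big|\Pi_z\big(k_{z,1}(\gamma y)a_1,\ k_{z,2}(\gamma y)a_2\big)\big|\le a_1^2+a_2^2+c\varepsilon=1+c\varepsilon.\tag{4.5}$$
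The terms of this sum do not change if $a_j$ is replaced by $s_j(\gamma)a_j$.

With $a=\nabla v(y)/|\nabla v(y)|$, (4.4) and (4.5) prove the first assertion for $v\in W^{1,1}(\Omega)$. It extends to $BV(\Omega)$ by strict approximation, since $R$ is continuous on $L^1(\Omega)$.

Estimate (4.5) also gives $a\cdot\mathcal Kq_h\le1+c\varepsilon$ for all unit vectors $a$. Finally, (4.4) shows that for all $v\in H^1(\Omega)$
$$(\mathcal Kq_h,\nabla v)=(q_h,\nabla Rv)=-(R^*P_h\operatorname{div}q_h,v).$$
Hence $\mathcal Kq_h$ has vanishing normal trace and divergence $R^*P_h\operatorname{div}q_h$. $\square$

The filtered divergence thus depends only on the part of $\operatorname{div}q_h$ that is controlled by $D_h$, apart from the factor $\theta$.

**4.4. Error estimates.** We define the estimator
$$\widehat\eta(v_h,q_h)=\|v_h-\widehat v_h\|+\Big(\frac2\alpha\big[E(\widehat v_h)+D(\widehat q_h)\big]\Big)^{1/2}.$$
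The following theorem also covers inexact solutions of the discrete problems.

**Theorem 4.1.** *Let $g\in BV(\Omega)\cap L^\infty(\Omega)$. Then $|E_h(u_h)-E(u)|\le ch^{8/9}$. For every $v_h\in\mathcal S^1(\mathcal T_h)$ and every admissible $q_h\in\mathcal S^1(\mathcal T_h)^2$, with discrete gap $\Delta=E_h(v_h)+D_h(q_h)$, we have*
$$\|u-v_h\|\le\widehat\eta(v_h,q_h)\le c\big(h^{4/9}+\Delta^{1/2}\big).$$
*In particular, $\|u-u_h\|\le\widehat\eta(u_h,p_h)\le ch^{4/9}$ for every minimizer $p_h$ of $D_h$.*

*Proof.* The inequality $\|u-v_h\|\le\widehat\eta$ follows from (1.1) and the admissibility of $\widehat q_h$.

*Step 1: the energies.* By (2.6) and the boundedness of $u$ and $g$,
$$\|Ru-P_hg\|^2\le\|Ru-g\|^2\le\|u-g\|^2+c\varepsilon.\tag{4.6}$$
Since $E_h(u_h)\le E_h(0)\le c$, Lemmas 4.2 and 4.3 give
$$E(u)-c\varepsilon\le E(\widehat u_h)-c\varepsilon\le E_h(u_h)\le E_h(Ru)\le E(u)+c\varepsilon.\tag{4.7}$$
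This is the energy estimate. With (2.5) it yields $\|u_h-Ru\|^2\le c\varepsilon$, and hence $\|u-u_h\|^2\le c\varepsilon$ by (2.6).

*Step 2: the primal part.* By (2.4), $\Delta$ is the sum of the nonnegative numbers $E_h(v_h)-E_h(u_h)$ and $E_h(u_h)+D_h(q_h)$. Lemma 4.2 and (4.7) therefore imply
$$\frac\alpha2\|u-\widehat v_h\|^2\le E(\widehat v_h)-E(u)\le c(\varepsilon+\Delta).$$
Together with $\frac\alpha2\|v_h-u_h\|^2\le\Delta$ and Step 1, this gives $\|v_h-\widehat v_h\|^2\le c(\varepsilon+\Delta)$.

*Step 3: the dual part.* Let $f_h=P_h\operatorname{div}q_h$. By (4.7) we have $E_h(Ru)+D_h(q_h)\le c\varepsilon+\Delta$. Both terms on the right-hand side of (2.3) are nonnegative. Using (2.6) and (2.7) for the second one, we find
$$TV_h(Ru)+(Ru,f_h)\le c\varepsilon+\Delta,\qquad\|f_h-f\|^2\le c(\varepsilon+\Delta).$$
Estimates (4.6) and (4.7) also show that $TV_h(Ru)\ge|Du|(\Omega)-c\varepsilon$. Lemma 4.3 now gives
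$$|Du|(\Omega)+(u,\operatorname{div}\widehat q_h)=(1-\theta)|Du|(\Omega)+\theta\big[|Du|(\Omega)+(Ru,f_h)\big]\le c\varepsilon+\Delta$$
and
$$\|\operatorname{div}\widehat q_h-f\|\le\|R^*(f_h-f)\|+\|R^*f-f\|+(1-\theta)\|f\|\le c(\varepsilon+\Delta)^{1/2}.$$
By (2.1) we obtain $E(u)+D(\widehat q_h)\le c(\varepsilon+\Delta)$. Combining this with Step 2 completes the proof. $\square$

**Remark 4.1.** *If $g$ is merely bounded, continuity of translations in $L^1$ gives (2.6) for $w\in\{g,f\}$ and (2.7) with right-hand sides $o(1)$. The assumption $g\in BV(\Omega)$ is used nowhere else. Hence $\widehat\eta(u_h,p_h)\to0$ for every $g\in L^\infty(\Omega)$, including both examples of Theorem 3.1.*

## 5. Exactness of the rate and efficiency

Let $J_u$ be the jump set of $u$, with unit normal $\nu$ and jump $[u]$. We use the Federer-Vol'pert theorem [AFP00, Lemma 3.76 and Theorem 3.78] in the following form. The restriction of $Du$ to $J_u$ is $[u]\,\nu\,\mathcal H^1$. For $|Du|$-almost every $y$, the functions $u(y+\ell\,\cdot)$ converge in $L^1_{\mathrm{loc}}$ as $\ell\to0$. The limit is a constant if $y\notin J_u$, and it is a constant plus $[u](y)\mathbf 1_{\{x\cdot\nu(y)>0\}}$ if $y\in J_u$.

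**Theorem 5.1.** *Let $g\in BV(\Omega)\cap L^\infty(\Omega)$ and assume that*
$$\mathcal H^1\big(\{y\in J_u:\ \nu_1\nu_2(\nu_1^2-\nu_2^2)(2\nu_1+\nu_2)(\nu_1+2\nu_2)\ne0\}\big)>0.\tag{5.1}$$
*Then there are $c_1,c_2,h_1>0$, depending on the data, such that for all $h\le h_1$ and all minimizers $p_h$ of $D_h$*
$$c_1h^{4/9}\le\|u-u_h\|\le\widehat\eta(u_h,p_h)\le c_2\|u-u_h\|.$$

The proof compares the directions of $\nabla^hu_h$ and $Du$. We extend $u$ and $u_h$ by zero, and for $0<\ell\le\varepsilon$ we set
$$U=\rho_\ell*u_h,\qquad V=\rho_\ell*u,\qquad X=\nabla^hU,\qquad Y=\nabla V,\qquad\Omega'=\Omega_{2\varepsilon}.$$
Minimality forces $X$ and $Y$ to be almost parallel. Near a sharply resolved edge this is incompatible with Lemma 2.1.

**Lemma 5.1.** *The function $Z=|X|+|Y|-|X+Y|\ge0$ satisfies $\int_{\Omega'}Z\,\mathrm dx\le c\varepsilon$, with $c$ independent of $\ell$.*

*Proof.* By (2.9) and Jensen's inequality,
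$$\int_{\Omega'}|X|\,\mathrm dx\le TV_h(u_h)\le c,\qquad\int_{\Omega'}|Y|\,\mathrm dx\le|Du|(\Omega).\tag{5.2}$$
We construct one field that almost calibrates both $X$ and $Y$. With $p$ from (2.2), let $\widetilde p=\lambda p(\cdot/\lambda)$ and $\widetilde f=f(\cdot/\lambda)$ in $\lambda\Omega$, both extended by zero. Since the normal trace of $p$ vanishes, $\operatorname{div}\widetilde p=\widetilde f$ in $\mathbb R^2$. The fields
$$q^+=(m_1*\widetilde p_1,\ m_2*\widetilde p_2),\qquad q^-=(m_2*\widetilde p_1,\ m_1*\widetilde p_2)$$
vanish outside $\Omega'$, and $|q^\pm|\le1+c\varepsilon$ by Lemma 4.1.

By (4.3) we have $\sum_j\partial_j^hq_j^+=\rho_\varepsilon*\widetilde f+O(\varepsilon)$ uniformly. Hence
$$\int q^+\cdot X\,\mathrm dx=-(u_h,Af)+O(\varepsilon),\qquad Af=\rho_\ell*\rho_\varepsilon*\widetilde f.$$
The operator $A$ is an average of scale $\varepsilon$, uniformly in $\ell$. By (2.6) and Theorem 4.1,
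$$|(u_h,Af-f)|\le\|u\|_{L^\infty}\|Af-f\|_{L^1}+\|u-u_h\|\,\|Af-f\|\le c\varepsilon.$$
Convexity and (2.2) give $\frac\alpha2\|u_h-g\|^2\ge\frac\alpha2\|u-g\|^2+(f,u_h-u)=E(u)+(f,u_h)$. With (4.7) and (2.7) this implies $TV_h(u_h)+(f,u_h)\le c\varepsilon$. Therefore
$$\int q^+\cdot X\,\mathrm dx\ge TV_h(u_h)-c\varepsilon.\tag{5.3}$$

With the scalar kernel $m=(m_1+m_2)/2$ we have $q^++q^-=2m*\widetilde p$. The map $f\mapsto\rho_\ell*m*\widetilde f$ is again an average of scale $\varepsilon$. By (2.6) and (2.2),
$$\int(q^++q^-)\cdot Y\,\mathrm dx=-2(u,\rho_\ell*m*\widetilde f)\ge2|Du|(\Omega)-c\varepsilon.$$
Since $\int q^-\cdot Y\,\mathrm dx\le(1+c\varepsilon)|Du|(\Omega)$, it follows that
$$\int q^+\cdot Y\,\mathrm dx\ge|Du|(\Omega)-c\varepsilon.\tag{5.4}$$
The sum of the left-hand sides of (5.3) and (5.4) is at most $(1+c\varepsilon)\int_{\Omega'}|X+Y|\,\mathrm dx$. Together with (5.2) this proves the lemma. $\square$

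*Proof of Theorem 5.1.* In view of Theorem 4.1 it suffices to prove the first inequality. Let $\overline\rho(s)=\int_{\mathbb R}\rho(s,r)\,\mathrm dr$. By (5.1), the finite signed measure $[u]^2\nu_1\nu_2Q(\nu)\,\mathcal H^1$ on $J_u$ is not zero. We can therefore fix $\chi\in C_c^\infty(\Omega)$ with
$$a_*=\|\overline\rho''\|_{L^2(\mathbb R)}^2\int_{J_u}\chi\,[u]^2\,\nu_1\nu_2Q(\nu)\,\mathrm d\mathcal H^1>0.$$
Let $t\in(0,1]$ and $\ell=t\varepsilon$, and suppose that
$$\|u-u_h\|\le t\,\ell^{1/2}\tag{5.5}$$
along a sequence $h\to0$. We show that $a_*\le ct$ with $c$ independent of $t$. For a sufficiently small $t$ this is false, and then $\|u-u_h\|>t^{3/2}h^{4/9}$ for all small $h$.

Since $h/\ell=\tau/t\to0$, we may assume $h\le\ell$ and $\operatorname{supp}\chi\subset\Omega'$. With $X\times Y=X_1Y_2-X_2Y_1$ we consider
$$I_h=\ell^5h^{-4}\int\chi\,X\times Y\,\mathrm dx.$$

*Step 1: an upper bound.* We have $|Y|\le c\ell^{-1}$ and $\int_{\Omega_\varepsilon}|Y|\,\mathrm dx\le c$, so $\|Y\|_{L^2(\Omega_\varepsilon)}\le c\ell^{-1/2}$. From $X_j=\mu_j*\partial_jU$ and (5.5) we obtain
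$$\|X\|_{L^2(\Omega')}\le\|Y\|_{L^2(\Omega_\varepsilon)}+c\ell^{-1}\|u-u_h\|\le c\ell^{-1/2}.$$
Since $|X||Y|-X\cdot Y\le(|X|+|Y|)Z$, we have
$$(X\times Y)^2\le2|X||Y|\big(|X||Y|-X\cdot Y\big)\le2|Y|\big(|X|+|Y|\big)^2Z.$$
The Cauchy-Schwarz inequality and Lemma 5.1 give $\int_{\Omega'}|X\times Y|\,\mathrm dx\le c\ell^{-1}\varepsilon^{1/2}$. As $\varepsilon^{1/2}=\tau^4$, we conclude that
$$|I_h|\le c(\ell/h)^4\tau^4=ct^4.\tag{5.6}$$

*Step 2: reduction to the exact solution.* With $W=\mu_2*U$ we have
$$X\times Y=\nabla W\times\nabla V+\big((\mu_1-\mu_2)*\partial_1U\big)\,\partial_2V.$$
The first term is a Jacobian. Integration by parts gives
$$\Big|\int\chi\,\nabla W\times\nabla V\,\mathrm dx\Big|=\Big|\int W\,\nabla\chi\times Y\,\mathrm dx\Big|\le c\big(\|u\|_{L^\infty}\|Y\|_{L^1(\Omega')}+\|u-u_h\|\,\|Y\|_{L^2(\Omega')}\big)\le c.$$
Its contribution to $I_h$ tends to zero, because $\ell^5h^{-4}=t^5\varepsilon^{1/2}$.

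For the second term we write
$$(\mu_1-\mu_2)*\rho_\ell=(h/\ell)^4\,\phi^h_\ell,\qquad\phi_\ell^h=\ell^{-2}\phi^h(\cdot/\ell).$$
By Lemma 2.1 and Taylor's formula, the functions $\phi^h\in C_c^\infty(B_3(0))$ are bounded in $C^1$ independently of $h$ and $t$, and they converge uniformly to $Q(\nabla)\rho$. The contribution of the second term to $I_h$ is $\ell\int\chi\,(\partial_1\phi_\ell^h*u_h)\,\partial_2V\,\mathrm dx$. Replacing $u_h$ by $u$ changes it by at most $c\|u-u_h\|\,\ell^{-1/2}\le ct$. Fubini's theorem thus gives
$$\Big|I_h-\int_\Omega\Theta_h\,\mathrm dD_1u\Big|\le ct+o(1),\tag{5.7}$$
where
$$\Theta_h(y)=\int\phi^h(x)\,\chi(y+\ell x)\,\big(\partial_2\rho*u(y+\ell\,\cdot)\big)(x)\,\mathrm dx.$$

*Step 3: the limit.* The functions $\Theta_h$ are uniformly bounded, since $u$ is bounded. They tend to zero at $|Du|$-almost every $y\notin J_u$. For $y\in J_u$ the convolution in the definition of $\Theta_h$ tends to $[u]\,\nu_2\,\overline\rho(x\cdot\nu)$, because $\rho$ is radial. Integration by parts gives
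$$\int\big(Q(\nabla)\rho\big)(x)\,\overline\rho(x\cdot\nu)\,\mathrm dx=Q(\nu)\int_{\mathbb R}\overline\rho\;\overline\rho^{(4)}\,\mathrm ds=Q(\nu)\,\|\overline\rho''\|_{L^2(\mathbb R)}^2.$$
By dominated convergence, $\int_\Omega\Theta_h\,\mathrm dD_1u\to a_*$. With (5.6) and (5.7) we arrive at $a_*\le c(t+t^4)\le2ct$, as claimed. $\square$

**Remarks 5.1.** *(i) Condition (5.1) fails only if the tangent of $J_u$ is almost everywhere parallel to one of $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$, $(2,1)$, $(1,2)$. These are the directions of the sides and medians of the triangles. In that case, which includes solutions without jumps, we claim only the bounds of Theorem 4.1.*

*(ii) The efficiency statement is global and asymptotic. We do not prove a local version, or one with a constant independent of the data.*

*(iii) By Section 2.3 we have $\|u-P_hu\|\le ch^{1/2}$. Under (5.1) the error of $u_h$ therefore exceeds the best approximation error by a factor of order at least $h^{-1/18}$.*

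**Example 5.1.** *Let $g=\mathbf 1_B$ with $B=B_{1/2}(0)$, and let $\alpha>8$. For $\alpha=100$ these are the data of [Bar15, Example 5.4]. For almost every $s$ the set $\{u>s\}$ minimizes*
$$G\mapsto\operatorname{Per}(G;\Omega)+\alpha\int_G(s-g)\,\mathrm dx$$
*among subsets of $\Omega$, cf. [CCC+10]. The field $q(x)=2\min\{|x|,(1-|x|)_+\}\,x/|x|$ is admissible, equals the outer normal on $\partial B$, and satisfies $|\operatorname{div}q|\le4$. Hence*
$$\operatorname{Per}(G;\Omega)\ge\int_G\operatorname{div}q\,\mathrm dx\ge\operatorname{Per}(B;\Omega)-4|G\triangle B|,$$
*and $B$ is the only minimizer for $4/\alpha<s<1-4/\alpha$. Thus $u$ jumps across the whole circle and (5.1) holds. On the uniform triangulations $\mathcal T_h$, both $\|u-u_h\|$ and $\widehat\eta(u_h,p_h)$ are of exact order $h^{4/9}$.*
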